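# Domination of Machines in Bandit Problems with Arrivals

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A machine $Y$ in a discounted multiarmed bandit may be exchanged for a machine $X$. The problem is to decide, from $X$ and $Y$ alone, whether the exchange can ever lower the optimal reward. When no new machines arrive the answer is known: $X$ must be worth at least as much as $Y$ in every stopping problem with a constant charge per operation. This test fails under i.i.d. arrivals, even if it is imposed for all discount factors. A necessary and sufficient test is obtained by letting the charge be the running maximum of an i.i.d. sequence. It applies also to arriving machines and to the tax problem. Under arbitrary arrivals, the exchange of two finitely branching machines is safe for every discount factor if and only if $X$ can simulate $Y$ without falling behind it in expected reward. Finally, for finite Markov chains the comparison, which takes polynomial time without arrivals, is decidable but coNP-hard under i.i.d. arrivals, and undecidable under arbitrary arrivals.**

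## I. Introduction

### A. Background

A multiarmed bandit consists of independent machines, one of which is operated at each time $t=1,2,\cdots$. Machine $X$ yields the reward $X(s)$ at its $s$th operation and does not change while it waits. If $R(t)$ is the reward collected at time $t$, one seeks to maximize

$$E\sum_{t=1}^\infty a^{t-1}R(t),\qquad 0<a<1. \tag{1.1}$$

The index of Gittins and Jones [9] tells which of two machines should be operated first. It does not tell which is the better one to own. That question was answered by Varaiya, Walrand, and Buyukkoc [16], who built on a condition of Whittle [19]; see also [10]. Let

$$N(X,\nu):=\sup_{\tau\ge1}E\sum_{s=1}^{\tau-1}a^{s-1}[X(s)-\nu] \tag{1.2}$$

where $\tau$ is a stopping time. They say that $X$ *dominates* $Y$ if $N(X,\nu)\ge N(Y,\nu)$ for all $\nu$, and they prove that $X$ can then replace $Y$ without loss, whatever the other machines may be. The converse is seen by taking one other machine, with constant reward $\nu$.

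In [16] domination is then used as a tool for problems in which new machines arrive. An index rule is known to be optimal when the arrivals are i.i.d. [12], [18], [20]. However, [16] does not ask whether domination itself survives arrivals, and we have not found the question elsewhere.

Call the other machines, present and future, the *environment*. Write

$$X\succeq_{\rm none}Y,\qquad X\succeq_{\rm iid}Y,\qquad X\succeq_{\rm all}Y$$

if replacing $Y$ by $X$ never lowers the optimal reward in an environment with no arrivals, with i.i.d. arrivals, or with arbitrary arrivals, respectively. The first relation is domination. This paper studies the other two.

### B. I.I.D. Arrivals

One might expect i.i.d. arrivals to act on a machine as a heavier discount, since they interrupt it at random. It would then suffice to check domination at smaller discount factors. This is false. Two machines may have the same function (1.2) at every discount factor and yet differ in value once arrivals are allowed.

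The right modification is to the charge. Let $C(1),C(2),\cdots$ be i.i.d. with a law $\mu$ of bounded support, independent of $X$, and set

$$N(X,\nu,\mu):=\sup_{\tau\ge1}E\sum_{s=1}^{\tau-1}a^{s-1}[X(s)-\nu(s)],\qquad \nu(s):=\nu\vee C(1)\vee\cdots\vee C(s-1). \tag{1.3}$$

Here $\vee$ denotes the maximum, and $C(s)$ is observed after the $s$th operation. Section II shows that the value which $X$ adds to any i.i.d. environment is an average of the numbers (1.3), and that each pair $(\nu,\mu)$ is produced by some environment. Consequently $X\succeq_{\rm iid}Y$ if and only if $N(X,\nu,\mu)\ge N(Y,\nu,\mu)$ for all $\nu,\mu$.

### C. Arbitrary Arrivals

For general arrivals no index rule is available, but an exact comparison is still possible. Say that $X$ *covers* $Y$ if an observer of $X$ can generate, step by step, a process with the law of $Y$, in such a way that

$$E\sum_{s=1}^{\tau-1}[X(s)-Y(s)]\ge0 \tag{1.4}$$

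for every bounded stopping time $\tau$ of the generated process. Section III shows, for machines whose states have finitely many successors, that $X$ covers $Y$ if and only if $X\succeq_{\rm all}Y$ for every $a$. If covering fails, finitely many deterministic machines with known arrival times suffice to make $Y$ strictly better.

### D. Computation and an Application

Section IV considers the difficulty of deciding the three relations for finite Markov chains. Section V treats machines with a random productive life. There the two new relations reduce to the generating function order and the hazard rate order. In particular, a stochastically longer life can be a disadvantage.

### E. Related Work

Lemma 2.2 below is Whittle's product formula [19], [20], written as an expected maximum. Representing a machine by a random variable in this way goes back to Weber [17]; see [5] for a recent account. A similar device, with the best offer so far as a state variable, is used in [3] for search with precedence constraints. Our contribution in Section II is the reduction to (1.3), its converse, and the resulting comparison theorem. Yu [21] compares Bayesian machines with conjugate priors, without arrivals.

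Theorem 3.1 follows the pattern of the theorems of Blackwell [2] and Strassen [15], and of the sequential comparisons of experiments in [11], [13]. Our simulations are causal couplings, whose use for transferring stopping rules is known [1]. The separation argument is the usual one. The additional step is to show that the separating decision problem can be built from independent machines that interact only by competing for time.

The reductions in Section IV borrow the use of cut functions from [8], and the use of probabilistic automata in comparison problems from [7].

## II. Domination under I.I.D. Arrivals

### A. Main Idea Illustrated

A constant charge examines a future reward at one threshold, whereas a rising charge examines it at several. The following example shows the difference.

Machines $X$ and $Y$ both yield

$$0,\quad -17a/12,\quad v,\quad 0,\quad 0,\ \cdots.$$

The reward $v$ is revealed after the second operation. It is drawn from a low or a high lottery, each with probability $1/2$. The low lottery is either safe ($v=2$) or risky ($v=1$ or $3$, equally likely). The high lottery is either safe ($v=4$) or risky ($v=3$ or $5$, equally likely). The first operation reveals which lotteries are risky. For $X$, both or neither are; for $Y$, exactly one is. In each machine the two cases are equally likely.

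For a function $\psi$ let

$$m=\tfrac12[\psi(2)+\psi(4)],\qquad d_1=\tfrac14[\psi(1)-2\psi(2)+\psi(3)],\qquad d_2=\tfrac14[\psi(3)-2\psi(4)+\psi(5)].$$

After the first operation, the conditional mean of $\psi(v)$ is $m$ or $m+d_1+d_2$ for $X$, and $m+d_1$ or $m+d_2$ for $Y$.

With a constant charge and any discount factor, the value before the third operation has the form $\psi(v)=(v-k)^+$. Then $d_1d_2=0$ and the two pairs coincide. Hence $X$ and $Y$ dominate each other at every discount factor.

Now take $\nu=0$ and $\mu$ uniform on $\{0,2,4\}$. If $\nu(2)\ge2$, neither machine is worth continuing. If $\nu(2)=0$, the relevant function is $\psi(v)=E(v-C(2))^+$, for which $m=4/3$ and $d_1=d_2=1/12$. Continuing $Y$ is worth $0$, while continuing $X$ is worth $a/12$ when both lotteries are risky. Thus

$$N(X,0,\mu)=a^2/72>0=N(Y,0,\mu).$$

By Theorem 2.1 below, there is an i.i.d. environment in which $X$ earns exactly $a^2/72$ more than $Y$.

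### B. Formulation

A machine $X$ is a Markov chain $x(1),x(2),\cdots$ on a Borel space, with a given initial state and a bounded measurable reward function $r$. The state $x(s)$ is observed before the $s$th operation, and $X(s)=r(x(s))$. Since the state may be the whole record of observations, the Markov property is only a convenience. We identify a machine with its initial state, and write $x'$ for the random successor of $x$.

An environment $\mathcal E$ consists of a given nonempty finite set $A(0)$ of machines and random finite batches $A(1),A(2),\cdots$. The machines of $A(t)$ become available at time $t+1$, and all rewards in $\mathcal E$ have a common bound. The batches are unaffected by the operator. Given the batches, the machines evolve independently. The environment is *i.i.d.* if $A(1),A(2),\cdots$ are i.i.d.

Policies use the past observations and may be randomized. Let $V(\mathcal E)$ be the supremum of (1.1). Let $V(X,\mathcal E)$ be the supremum when an independent machine $X$ is added to $A(0)$. The relations of Section I require $V(X,\mathcal E)\ge V(Y,\mathcal E)$ for every $\mathcal E$ in the respective class.

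The function (1.3) satisfies

$$N(x,c,\mu)=\big[r(x)-c+aE\,N(x',c\vee C,\mu)\big]^+ \tag{2.1}$$

where $C$ has law $\mu$ and is independent of $x'$. The right side is a contraction, so (2.1) has only one bounded solution on each half-line $c\ge\nu$.

### C. Retirement Values

Let $\bar r$ bound the absolute values of all rewards under consideration, and let $B:=\bar r/(1-a)$. For random variables in $[-B,B]$, write $U\prec\tilde U$ if $E(m\vee U)\le E(m\vee\tilde U)$ for all $m$. This is the increasing convex order: it is equivalent to $Ef(U)\le Ef(\tilde U)$ for all nondecreasing convex $f$ on $\mathbb R$. It is therefore preserved by maxima of independent variables.

Let $D$ be any random variable in $[-B,B]$. Suppose an independent copy $D(s)$ is offered after the $s$th operation, and one may retire at any time with the best offer so far. With initial offer $m$, the value is

$$\Phi_x(m):=\sup_{\tau\ge1}E\Big\{\sum_{s=1}^{\tau-1}a^{s-1}r(x(s))+a^{\tau-1}\big[m\vee D(1)\vee\cdots\vee D(\tau-1)\big]\Big\}.$$

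It satisfies

$$\Phi_x(m)=m\vee Q_x(m),\qquad Q_x(m):=r(x)+aE\,\Phi_{x'}(m\vee D). \tag{2.2}$$

By its definition $\Phi_x$ is convex, nondecreasing, and 1-Lipschitz, and it equals $m$ for $m\ge B$. For $m\le-B$, $Q_x(m)$ is constant and at least $-B$, so $\Phi_x$ is constant there. Hence the right derivative of $\Phi_x$ is the distribution function of a random variable $M_x=M_x^D$ in $[-B,B]$, and

$$\Phi_x(m)=E(m\vee M_x). \tag{2.3}$$

Since $Q_x$ is $a$-Lipschitz, it has a unique fixed point $m_x\in[-B,B]$. One has $\Phi_x=Q_x$ to the left of $m_x$ and $\Phi_x(m)=m$ to the right. Differentiating (2.2) gives

$$P\{M_x\le m\}=\begin{cases}aP\{M_{x'}\le m\}P\{D\le m\},&m<m_x\\ 1,&m\ge m_x.\end{cases} \tag{2.4}$$

The offers can be converted into charges. The function

$$\kappa(m):=m-aE(m\vee D)$$

is an increasing homeomorphism of $\mathbb R$. Subtracting $m$ from (2.2) yields

$$\Phi_x(m)-m=\Big[r(x)-\kappa(m)+aE\{\Phi_{x'}(m\vee D)-(m\vee D)\}\Big]^+.$$

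This is (2.1) in the variable $c=\kappa(m)$. By uniqueness,

$$\Phi_x(m)-m=N(x,\kappa(m),\mu),\qquad \mu:=\text{law of }\kappa(D). \tag{2.5}$$

We now choose $D$ to represent a random batch $A$. Define, in law,

$$\Lambda(D):=\max_{z\in A}M_z^D$$

where the $M_z^D$ are independent given $A$, and the maximum over an empty batch is $-B$. The next lemma is proved in Appendix A.

*Lemma 2.1:* If $D\prec\tilde D$, then $M_x^D\prec M_x^{\tilde D}$ for all $x$, and $\Lambda(D)\prec\Lambda(\tilde D)$. The iterates $\Lambda^n(-B)$ converge in law to a fixed point of $\Lambda$.

*Lemma 2.2:* Let the batches be i.i.d. copies of $A$, and let $D$ be this fixed point. The optimal reward with initial machines $x_1,\cdots,x_n$, $n\ge1$, is

$$\hat V(x_1,\cdots,x_n):=E\max_i M_{x_i}$$

with independent $M_{x_i}$. It is attained by always operating a machine with the largest $m_{x_i}$.

*Proof:* Let $U:=\max_{j\ne i}M_{x_j}$, with $U=-B$ if $n=1$. Since $\Lambda(D)=D$ in law, operating $x_i$ once and then receiving $\hat V$ gives

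$$r(x_i)+aE(U\vee M_{x_i'}\vee D)=EQ_{x_i}(U)\le E\Phi_{x_i}(U)=\hat V(x_1,\cdots,x_n).$$

If $m_{x_i}$ is largest, then $U\le m_{x_i}$ by (2.4), and equality holds. Thus $\hat V$ is a bounded solution of the optimality equation, and the stated rule attains the maximum in it. ■

### D. The Criterion

*Theorem 2.1:*

a) Let $\mathcal E$ be an i.i.d. environment with rewards bounded by $\bar r$. There are laws $\mu_0,\mu$ of bounded support such that, for every $X$ with rewards bounded by $\bar r$,

$$V(X,\mathcal E)=V(\mathcal E)+\int N(X,\nu,\mu)\,\mu_0(d\nu). \tag{2.6}$$

b) For every $\nu$ and every $\mu$ of bounded support there is an i.i.d. environment $\mathcal E$ such that, for every $X$,

$$V(X,\mathcal E)=V(\mathcal E)+N(X,\nu,\mu).$$

*Proof:* Let $U:=\max_{z\in A(0)}M_z$. By Lemma 2.2 and (2.3),

$$V(X,\mathcal E)-V(\mathcal E)=E\{\Phi_X(U)-U\}.$$

Part a) follows from (2.5), with $\mu_0$ the law of $\kappa(U)$.

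For b), we may suppose that $\mu$ is carried by $[\nu,\infty)$, since replacing $C(s)$ by $\nu\vee C(s)$ does not change (1.3). Let $G$ be its distribution function. Then

$$G^*:=\frac{(1-a)G}{1-aG}$$

is also the distribution function of a law of bounded support in $[\nu,\infty)$. Let $J_v$ be the machine with rewards $v,\nu,\nu,\cdots$. Take $A(0)=\{J_\nu\}$, and let each batch be a single $J_v$ with $v$ drawn from $G^*$.

Given $X$, choose $\bar r$ large enough and apply a). It remains to identify the laws of $\kappa(U)$ and $\kappa(D)$. Let $\tilde G$ be the distribution function of $\kappa(D)$.

By (2.5), $\kappa(m_x)$ is the least initial charge at which $x$ is worthless. For $J_v$ with $v\ge\nu$, this charge is $v$. The machine $J_\nu$ is its own successor, so (2.4) forces $P\{M_{J_\nu}\le m\}=0$ for $m<m_{J_\nu}$. Hence $\kappa(U)=\nu$ a.s.

The successor of $J_v$ is $J_\nu$. By (2.4) again, $P\{\kappa(M_{J_v})\le c\}$ equals $0$ for $c<\nu$, equals $a\tilde G(c)$ for $\nu\le c<v$, and equals $1$ for $c\ge v$. The equation $\Lambda(D)=D$ now says that $\tilde G$ vanishes below $\nu$ and that

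$$\tilde G=G^*+(1-G^*)\,a\tilde G\qquad\text{on }[\nu,\infty).$$

Therefore $\tilde G=G^*/(1-a+aG^*)=G$. ■

*Theorem 2.2:* $X\succeq_{\rm iid}Y$ if and only if

$$N(X,\nu,\mu)\ge N(Y,\nu,\mu)\qquad\text{for all }\nu,\mu. \tag{2.7}$$

Moreover, suppose that in an i.i.d. environment every machine $z$, initial or arriving, is replaced by a machine $\varphi(z)\succeq_{\rm iid}z$, with $\varphi$ measurable and the rewards still uniformly bounded. Then the optimal reward does not decrease.

*Proof:* The first assertion is immediate from Theorem 2.1.

For the second, (2.3), (2.5), and (2.7) give $M_z^D\prec M_{\varphi(z)}^D$ for *every* $D$. If $\tilde\Lambda$ corresponds to the new batches, it follows that $\Lambda(D)\prec\tilde\Lambda(D)$ for every $D$. By Lemma 2.1 and induction, $\Lambda^n(-B)\prec\tilde\Lambda^n(-B)$, so the limits satisfy $D\prec\tilde D$. Thus

$$M_z^D\prec M_z^{\tilde D}\prec M_{\varphi(z)}^{\tilde D}$$

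and Lemma 2.2 completes the proof. ■

*Remark 2.1:* The second assertion extends the superprocess theorem [16, Theorem 3.2] to arrivals. Suppose each machine is to be selected from a collection, and each collection has a member that is best in the sense of (2.7). Then these members form an optimal selection for every i.i.d. arrival law.

*Remark 2.2:* By Lemma 2.2 and (2.5), the optimal rule ranks machines by the least $\nu$ for which $N(x,\nu,\mu)=0$. The whole arrival stream enters this index only through the law $\mu$.

### E. The Tax Problem

In the tax problem of [16], an idle machine in state $x$ pays a bounded tax $T(x)$ per period, and the expected discounted tax is minimized. Assume that the mean batch size is finite. With $\nu(s)$ as in (1.3), let

$$\Gamma(X,\nu,\mu):=\inf_{\tau\ge1}E\Big\{a^{\tau-1}T(x(\tau))+\sum_{s=1}^{\tau-1}a^{s-1}\nu(s)\Big\}.$$

*Corollary 2.1:* Replacing $Y$ by $X$ never raises the optimal tax under i.i.d. arrivals if and only if $\Gamma(X,\nu,\mu)\le\Gamma(Y,\nu,\mu)$ for all $\nu,\mu$.

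*Proof:* Use the transformation $r(x):=T(x)-aET(x')$ of [16, Sections II-C and III-E]. For any policy, $(1-a)$ times the expected tax equals the expected discounted sum of the machines' initial taxes, less the expected reward (1.1). By telescoping, $N(X,\nu,\mu)=T(x(1))-\Gamma(X,\nu,\mu)$. Hence, by (2.6), $(1-a)$ times the optimal tax is $\int\Gamma(X,\nu,\mu)\,\mu_0(d\nu)$ plus a term that does not involve $X$. This proves sufficiency.

Every bounded $r$ arises from a bounded tax, namely $T(x)=E\sum_s a^{s-1}r(x(s))$ with $x(1)=x$. So Theorem 2.1b) gives necessity. ■

## III. Domination under Arbitrary Arrivals

### A. Simulation

In this section each state of $X$ and of $Y$ has finitely many successors.

A *simulation* of $Y$ by $X$ is a joint law of two sequences $x(\cdot),y(\cdot)$, starting at the initial states, such that

i) $y(\cdot)$ has the law of the chain of $Y$;

ii) given $x(1),\cdots,x(s)$ and $y(1),\cdots,y(s)$, the state $x(s+1)$ follows the transition law of $X$.

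An operator of $X$ can realize this law by drawing each $y(s)$, as soon as $x(s)$ is seen, from its conditional law given $x(1),\cdots,x(s)$ and $y(1),\cdots,y(s-1)$.

We say that $X$ covers $Y$ if some simulation satisfies (1.4) for all bounded stopping times of $y(\cdot)$. This definition does not involve $a$. Call an environment *deterministic* if it has finitely many machines, all deterministic, with fixed arrival times.

*Theorem 3.1:* The following are equivalent.

a) $X$ covers $Y$.

b) $X\succeq_{\rm all}Y$ for every $0<a<1$.

c) There are discount factors arbitrarily close to $1$ at which $V(X,\mathcal E)\ge V(Y,\mathcal E)$ for all deterministic $\mathcal E$.

The proof depends on the next lemma, which says that arrivals can impose a prescribed menu of timetables on a machine. Consider a finite rooted tree in which every branch $h_1,\cdots,h_n$, from the root to a leaf, has $n$ nodes. A *walk* for $X$ is a rule, possibly randomized, that selects a branch by choosing $h_s$ after seeing $x(1),\cdots,x(s)$.

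*Lemma 3.1:* Let the nodes carry distinct positive multiples $l(h)$ of $n+2$ that increase along each branch. Let $f$ be a real function on the leaves, and let $\bar r>0$. There are a deterministic environment $\mathcal E$ and a constant $V_0$ such that, for every $X$ with rewards bounded by $\bar r$,

$$V(X,\mathcal E)=V_0+\sup_{\rm walks}E\Big\{\sum_{s=1}^na^{l(h_s)-1}X(s)+f(h_n)\Big\}. \tag{3.1}$$

The construction is given in Appendix B.

### B. Proof of Theorem 3.1

Suppose a) holds, and fix an environment and a policy for $Y$. The owner of $X$ runs the simulation and applies this policy to $y(\cdot)$, operating $X$ whenever $Y$ is called for. The expected reward from the other machines is unchanged.

Condition on the arrivals, the paths of the other machines, and the randomization of the given policy. These are independent of $(x(\cdot),y(\cdot))$. The time $t_s\le\infty$ of the $s$th operation is then a function of $y(1),\cdots,y(s)$. Since $s\le t_s\le t_{s+1}$,

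$$\tau_u:=\min\{s\mid a^{t_s-1}\le u\}$$

is a bounded stopping time of $y(\cdot)$ for each $0<u<1$. By Fubini's theorem and (1.4),

$$E\sum_{s=1}^\infty a^{t_s-1}[X(s)-Y(s)]=\int_0^1E\sum_{s=1}^{\tau_u-1}[X(s)-Y(s)]\,du\ge0.$$

This proves b). Clearly b) implies c).

Now suppose c) holds but a) fails. The laws of the first $n$ pairs of states that satisfy i) and ii) form a nonempty polytope $\mathcal K_n$. Suppose each $\mathcal K_n$ contained a law satisfying (1.4) for all $\tau\le n+1$. A diagonal subsequence of these laws would converge on every finite set of coordinates, and the limit would show that $X$ covers $Y$. Hence there is an $n$ for which every law in $\mathcal K_n$ violates (1.4) for some $\tau\le n+1$.

There are finitely many such $\tau$. By the minimax theorem, one mixture of them makes the left side of (1.4) negative throughout $\mathcal K_n$. Form the tree of histories $h_s=(y(1),\cdots,y(s))$, $s\le n$, that have positive probability. Let $\alpha(h_s)$ be the probability under the mixture that $\tau>s$ on this history. Then

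$$\max_{\mathcal K_n}E\sum_{s=1}^n\alpha(h_s)X(s)<E\sum_{s=1}^n\alpha(h_s)Y(s). \tag{3.2}$$

The numbers $\alpha(h)$ lie in $[0,1]$ and do not increase along branches. Since (3.2) is strict, we may perturb them so that they are distinct, lie in $(0,1)$, and decrease along branches.

As $a\to1$, one can choose positive multiples $l(h)$ of $n+2$ with $a^{l(h)-1}\to\alpha(h)$. For all $a$ near $1$, the $l(h)$ are therefore distinct and increasing along branches, and (3.2) holds with $a^{l(h)-1}$ in place of $\alpha(h)$. Fix such an $a$ among those given by c).

The joint laws of states and branches produced by walks for $X$ form a polytope. Its subset $\mathcal K_n$ is defined by linear equations, which require the leaf $h_n$ to have the law of the history of $Y$. By linear programming duality these equations have multipliers $f(h_n)$ such that

$$\max_{\rm walks}E\Big\{\sum_{s=1}^na^{l(h_s)-1}X(s)+f(h_n)\Big\}=\max_{\mathcal K_n}E\Big\{\sum_{s=1}^na^{l(h_s)-1}X(s)+f(h_n)\Big\}.$$

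On $\mathcal K_n$ the term $Ef(h_n)$ is constant. By (3.2), the right side is less than

$$E\Big\{\sum_{s=1}^na^{l(h_s)-1}Y(s)+f(h_n)\Big\}$$

where $h_s$ is the history of $Y$. Following its own history is a walk for $Y$. Lemma 3.1 thus gives a deterministic environment with $V(X,\mathcal E)<V(Y,\mathcal E)$, contrary to c). ■

*Remark 3.1:* The proof of b) applies unchanged if there are several servers, or constraints and costs that depend on the schedule, such as deadlines and switching costs. So if $X$ is as good as $Y$ against deterministic arrivals for all $a$, it is as good in all these problems too.

## IV. Deciding Domination

Let $a$ be a fixed rational number. Let $X$ and $Y$ be finite chains with rational data, $K$ states in all, and transition probabilities $P_{xy}$.

Without arrivals the comparison is easy. The functions (1.2) are piecewise linear, with breaks only at the $K$ Gittins indexes. They vanish above the largest index and have a common slope below the smallest. It suffices to compare them at the indexes, which are found in polynomial time by [16, Theorem 4.1].

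### A. I.I.D. Arrivals: A Finite Test

Let $G$ be the distribution function of $\mu$. The function $N(x,\cdot,\mu)$ is Lipschitz, nonincreasing, and zero for large arguments. Let $g_x\ge0$ be minus its derivative. Then (2.1) reads $N(x,c,\mu)=q_x(c)^+$, where

$$q_x(c):=r(x)-c+a\sum_yP_{xy}\int_c^\infty G(u)g_y(u)\,du. \tag{4.1}$$

This function is strictly decreasing; let $\gamma_x$ be its zero. For almost every $u$,

$$g_x(u)=1(u<\gamma_x)\Big[1+aG(u)\sum_yP_{xy}g_y(u)\Big]. \tag{4.2}$$

This linear system determines the vector $g(u)$ from the set $\{x\mid\gamma_x>u\}$ and the number $G(u)$.

*Theorem 4.1:* In (2.7) it suffices to consider laws $\mu$ with at most $K^2+K+1$ atoms. The relation $X\succeq_{\rm iid}Y$ is decidable in polynomial space.

*Proof:* Suppose (2.7) fails at $\nu,\mu$. Then $\nu<\gamma:=\max_x\gamma_x$. The points $\gamma_x$ cut $[\nu,\gamma)$ into at most $K$ intervals.

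On each interval, by Carathéodory's theorem, the mean of $G(u)g(u)\in\mathbb R^K$ is a convex combination of at most $K+1$ of its values. Replace $G$ there by a step function that takes the corresponding values of $G$ in increasing order, on subintervals whose lengths are proportional to the weights. Use the value $0$ below $\nu$ and the value $1$ from $\gamma$ on. The result is the distribution function $\tilde G$ of a law $\tilde\mu$ with at most $K(K+1)+1$ atoms.

On $[\nu,\infty)$ define $\tilde g$ by (4.2), using $\tilde G$ and the old $\gamma_x$. Define $\tilde q_x$ by (4.1), using $\tilde G$ and $\tilde g$. By construction $\tilde q_x=q_x$ at all endpoints of the intervals. Since $\tilde q_x$ is strictly decreasing, it is positive exactly on $[\nu,\gamma_x)$, and there its derivative is $-\tilde g_x$. Hence

$$\tilde q_x(c)^+=\int_c^\infty\tilde g_x(u)\,du,\qquad c\ge\nu.$$

Thus $\tilde q^+$ solves (2.1) for $\tilde\mu$. By uniqueness, $N(x,\nu,\tilde\mu)=N(x,\nu,\mu)$ for every $x$, which proves the first assertion.

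Failure of (2.7) is therefore expressed by an existential sentence over the reals of polynomial length. Its variables are $\nu$, the atoms and their masses, and the values of $N$ at these points, which are determined by (2.1). Such sentences are decidable in polynomial space [4]. ■

### B. I.I.D. Arrivals: Hardness

*Theorem 4.2:* Deciding $X\succeq_{\rm iid}Y$ is coNP-hard, even for machines whose rewards vanish after the third operation.

*Proof:* Given integers $w_{ij}$, $1\le i<j\le n$, not all zero, let

$$\Psi(z):=\sum_{i<j}w_{ij}|z_i-z_j|.$$

It is NP-complete to decide whether $\Psi(\zeta)<0$ for some $\zeta\in\{0,1\}^n$; this is [8, Proposition 17] with the signs reversed. Since $|z_i-z_j|=\int|1(z_i>u)-1(z_j>u)|\,du$, the absence of such a $\zeta$ is equivalent to $\Psi\ge0$ on $\mathbb R^n$.

Both machines will yield $1,0,v,0,0,\cdots$. The first operation reveals a law $\lambda$ on $\{1,\cdots,n+2\}$, and the second reveals $v$, drawn from $\lambda$. Let $\lambda_0$ be uniform, let $\delta_i$ be the unit mass at $i$, and set

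$$d_i:=\delta_i-2\delta_{i+1}+\delta_{i+2},\qquad\theta:=\frac1{4(n+2)},\qquad p:=\frac1{2\sum|w_{ij}|}.$$

The law $\lambda$ is chosen as follows.

- For $X$: for each $w_{ij}>0$ and each sign, $\lambda=\lambda_0\pm\theta(d_i-d_j)$ with probability $p^2w_{ij}$.
- For $Y$: for each $w_{ij}<0$ and each sign, $\lambda=\lambda_0\pm p\theta(d_i-d_j)$ with probability $p|w_{ij}|$.

With the remaining probability, $\lambda=\lambda_0$. These machines have polynomial size.

Fix $\mu$, and suppose the charge for the second operation is $c$. Let $\psi(v)$ be the value before the third operation, averaged over the third charge. It is the same for both machines. By (2.1), the value before the second operation is $(\xi-t)^+$, where

$$\xi:=a\langle\lambda-\lambda_0,\psi\rangle,\qquad t:=c-a\langle\lambda_0,\psi\rangle.$$

Holding $\psi$ fixed, let $\Delta(t):=E(\xi_X-t)^+-E(\xi_Y-t)^+$ for all real $t$. With $z_i:=a\theta\langle d_i,\psi\rangle$,

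$$\Delta(0)=p^2\Psi(z). \tag{4.3}$$

Both $\xi_X$ and $\xi_Y$ are symmetric, so $\Delta$ is even. For $t\ge0$ we have $P\{\xi_X>t\}\le p/2$, whereas $P\{\xi_Y>t\}$ is either zero or at least $p$. So $\Delta$ increases as long as $P\{\xi_Y>t\}>0$, and it is nonnegative thereafter. If $\Psi\ge0$, it follows that $\Delta\ge0$ for every $c$ and $\mu$. One more application of (2.1) gives (2.7).

Conversely, suppose $\Psi(\zeta)<0$ with $\zeta\in\{0,1\}^n$. Let $\mu$ put mass $\epsilon$ at $0$, mass $\epsilon\zeta_i$ at $i+1$, and the rest at $n+2$, where $0<\epsilon<1/[(n+1)(n+2)]$. For $c\ge0$ one has $\psi(v)=E(v-(c\vee C))^+<1$. For $0\le c\le1$,

$$\psi(v)=\epsilon(v-c)+\epsilon\sum_i\zeta_i(v-i-1)^+,\qquad\text{so that }z=a\theta\epsilon\zeta.$$

The number $t$ is continuous in $c$, negative at $c=0$, and positive at $c=1$. Choose $\nu\in(0,1)$ at which it vanishes.

With probability $\epsilon$ the second charge is $\nu$. Otherwise it is at least $2$, and both machines are then worthless. The first operation is profitable because $\nu<1$. By (4.3),

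$$N(X,\nu,\mu)-N(Y,\nu,\mu)=a\epsilon p^2\Psi(a\theta\epsilon\zeta)<0.$$

Thus $X\succeq_{\rm iid}Y$ if and only if $\Psi\ge0$. ■

### C. Arbitrary Arrivals

Arrivals that are not i.i.d. can produce any finite sequence of charges.

*Lemma 4.1:* Given $\nu_1,\cdots,\nu_n$ and $\bar r$, there are a deterministic environment $\mathcal E$ and a constant $m_1$ such that, for every $X$ with rewards bounded by $\bar r$,

$$V(X,\mathcal E)=m_1+\sup_{1\le\tau\le n+1}E\sum_{s=1}^{\tau-1}a^{s-1}[X(s)-\nu_s]. \tag{4.4}$$

*Proof:* Take $m_1\ge(\bar r+\max|\nu_s|)/(1-a)$ and $m_{t+1}:=(m_t-\nu_t)/a$. This sequence is nondecreasing. Let $L:=(1-a)m_{n+1}$. At each time $t\le n+1$, make available a machine with rewards

$$m_t-\frac{aL}{1-a},\quad L,\quad L,\ \cdots.$$

Its present value when started is $m_t$, and the last of these machines pays $L$ throughout. No reward exceeds $L$. So once a new machine has been started, or time $n+1$ has been reached, it is optimal to collect $L$ forever.

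The only decision is the time $\tau\le n+1$ at which to leave $X$. The newest machine is then best, and it is worth

$$a^{\tau-1}m_\tau=m_1-\sum_{s=1}^{\tau-1}a^{s-1}\nu_s.\qquad■$$

*Theorem 4.3:* It is undecidable whether $X\succeq_{\rm all}Y$. It is also undecidable whether $X$ covers $Y$.

*Proof:* A probabilistic automaton is given by two rational stochastic matrices $P_1,P_2$, an initial state, and an accepting state $\eta^*$. The acceptance probability of a word in the letters $1,2$ is the probability of being in $\eta^*$ after the corresponding matrices have been applied. It is undecidable whether some word has acceptance probability above $1/2$ [6], [14, Theorem 1]. Add a third letter, with $P_3$ the identity.

Machine $Y$ begins with one operation of reward $0$ and then proceeds in blocks of three operations. At the start of each block a letter $\sigma\in\{1,2,3\}$ is drawn uniformly and observed. The $j$th operation of the block yields $1(j=\sigma)$.

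Machine $X$ is the same, except that it also carries the state $\eta$ of the automaton, which moves by $P_\sigma$ when $\sigma$ is drawn. If $\sigma=3$, the third operation of the block yields the additional reward

$$(1-a)^2\big[\tfrac12-1(\eta=\eta^*)\big]. \tag{4.5}$$

Suppose no word has acceptance probability above $1/2$. Copying the letters is a simulation, and under it $E\{X(s)-Y(s)\mid y(1),\cdots,y(s)\}\ge0$. So $X$ covers $Y$, and $X\succeq_{\rm all}Y$.

Suppose instead that $\sigma_1\cdots\sigma_{k-1}$ has acceptance probability $\beta>1/2$. Let $\sigma_k:=3$ and $n:=3k+1$. Choose $\nu_n,\nu_{n-1},\cdots,\nu_1$ in turn so that, in the stopping problem (4.4) for $Y$:

i) at position $\sigma_i$ of block $i$, the value of continuing is at least $(1-a)/2$ if the letter is $\sigma_i$, and at most $-(1-a)/2$ otherwise;

ii) at every other step, the value of continuing is at least $1$ in all states.

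Requirement ii) is met by a sufficiently negative charge. For i), note that after continuing one completes the block, and that the value of later blocks does not depend on the present letter. The rest of the block yields $1$ if the letter is $\sigma_i$, and at most $a$ otherwise. So a suitable charge exists.

The optimal rule for $Y$ stops at the first of these tests that fails. The rewards (4.5) change each value of continuing by less than $(1-a)/2$, so the same rule is optimal for $X$. Under this rule (4.5) is collected only at step $n$, and only if all $k$ letters match. In the environment of Lemma 4.1, therefore,

$$V(X,\mathcal E)-V(Y,\mathcal E)=3^{-k}a^{n-1}(1-a)^2(\tfrac12-\beta)<0.$$

Thus $X\succeq_{\rm all}Y$ fails, and by Theorem 3.1 so does covering. ■

## V. An Application

Consider a machine that yields $1$ at each of its first $S\ge1$ operations and $0$ thereafter. Before each operation one sees only whether it is still productive. Let $X$ and $Y$ be two such machines, with lives $S_X$ and $S_Y$.

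*Theorem 5.1:*

a) $X\succeq_{\rm none}Y$ if and only if $Ea^{S_X}\le Ea^{S_Y}$.

b) $X\succeq_{\rm iid}Y$ if and only if $Eb^{S_X}\le Eb^{S_Y}$ for all $0<b\le a$.

c) $X\succeq_{\rm all}Y$ for every $a$ if and only if, whenever $P\{S_Y\ge k\}>0$, one has $P\{S_X\ge k\}>0$ and

$$P\{S_X>k\mid S_X\ge k\}\ge P\{S_Y>k\mid S_Y\ge k\}. \tag{5.1}$$

*Proof:* Equation (4.2) holds for countable chains as well. Here $\gamma_x=1$ in productive states and $\gamma_x=0$ in the exhausted state. Put $b(u):=aG(u)$. For $u<0$, both machines have $g(u)=1/(1-b(u))$. For $0\le u<1$, the initial state has $g(u)=E\sum_{s=1}^Sb(u)^{s-1}$. Hence, for $\nu\le1$,

$$N(X,\nu,\mu)-N(Y,\nu,\mu)=\int_{\nu^+}^1\frac{Eb(u)^{S_Y}-Eb(u)^{S_X}}{1-b(u)}\,du,$$

and both values vanish for $\nu>1$. A constant charge corresponds to $b(u)=a$, which gives a). In general $0\le b(u)\le a$, and every constant in this range can occur on $[0,1)$. This gives b).

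If (5.1) holds, simulate $Y$ by letting it fail when $X$ fails, and otherwise with the additional probability required. Then $X(s)\ge Y(s)$ for all $s$, so $X$ covers $Y$.

Conversely, suppose $X$ covers $Y$. Taking $\tau=\min(S_Y,n)+1$ in (1.4) gives

$$E\min(S_X,S_Y,n)\ge E\min(S_Y,n)\qquad\text{for all }n.$$

So $S_X\ge S_Y$ a.s. under the simulation. Given $S_Y\ge k$, machine $X$ is productive at step $k$. By property ii) of a simulation, it remains productive with the probability on the left of (5.1). Machine $Y$ can remain productive only if $X$ does. This proves (5.1), and c) follows from Theorem 3.1. ■

For example, let $S_X$ be $2$ or $3$ and let $S_Y$ be $1$ or $3$, each with equal probabilities. The life of $X$ is stochastically longer, so $X\succeq_{\rm iid}Y$ for every $a$. But (5.1) fails at $k=2$. For $a$ near $1$, some deterministic arrivals make $Y$ strictly better, because $Y$ reveals its whole life after one operation and the operator can plan around it.

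## VI. Conclusions

The index rule carries over to i.i.d. arrivals, but the comparison of machines by constant charges does not. For a single machine, an i.i.d. environment acts exactly as a charge that rises to the running maximum of an i.i.d. sequence, and every such charge of bounded range occurs. This gives a necessary and sufficient condition for replacing one machine by another, in both the bandit and the tax problems.

Arbitrary arrivals also test when a machine reveals its information. If all discount factors are considered, the comparison reduces to simulation. For one fixed discount factor we have shown that covering is sufficient and that no algorithmic criterion exists, but we have not given a structural characterization. The exact complexity of the i.i.d. comparison, between coNP-hardness and polynomial space, also remains open.

## Appendix A

This appendix proves Lemma 2.1.

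The function $\Phi^D$ is the limit of the iterates of (2.2) started from $\Phi_x(m)=m$. The iterates are measurable in $(x,m)$, and convex and nondecreasing in $m$. Let $D\prec\tilde D$. If two corresponding iterates satisfy $\Phi\le\tilde\Phi$, then

$$E\Phi_{x'}(m\vee D)\le E\Phi_{x'}(m\vee\tilde D)\le E\tilde\Phi_{x'}(m\vee\tilde D).$$

By induction $\Phi^D\le\Phi^{\tilde D}$. By (2.3), $M_x^D\prec M_x^{\tilde D}$, and so $\Lambda(D)\prec\Lambda(\tilde D)$.

The constant $-B$ is the least element for $\prec$, so the variables $D_n:=\Lambda^n(-B)$ increase in this order. Hence $E(m\vee D_n)$ converges for every $m$. These expectations determine a law on the compact interval $[-B,B]$, so $D_n$ converges in law to some $D$. Realize the variables on one space with $E|D_n-D|\to0$. Since $\Phi_x$ is 1-Lipschitz, (2.2) gives

$$\sup_{x,m}\big|\Phi_x^{D_n}(m)-\Phi_x^D(m)\big|\le\frac a{1-a}E|D_n-D|.$$

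Therefore $M_x^{D_n}\to M_x^D$ in law for every $x$. Batches are finite, so bounded convergence gives $\Lambda(D_n)\to\Lambda(D)$ in law. Since $\Lambda(D_n)=D_{n+1}$, the limit is a fixed point. ■

## Appendix B

This appendix proves Lemma 3.1.

Write $w(h):=a^{l(h)-1}$. Let $H$ be a multiple of $n+2$ that exceeds every $l(h)$. Call $0$, $H$, and the numbers $l(h)$ *marks*. For a mark $v>0$, let $v^-$ be the preceding mark.

The *windows* are the intervals $(0,l(h))$ for the root $h$, the intervals $(l(h),l(h'))$ for each node $h$ and child $h'$, and the *final* intervals $(l(h),H)$ for each leaf $h$. Every mark other than $0$ and $H$ is the right end of exactly one window. Let $k$ be the number of windows.

Choose constants in the following order:

$$L:=n\bar r+\max|f|,\qquad\rho>\frac{2L}{\min w},\qquad\bar f(h_n):=f(h_n)-\rho\sum_{s=1}^nw(h_s),$$

$$\Theta:=L+\max|\bar f|+H(\bar r+\rho).$$

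Then choose numbers $\phi(v)$ on the marks, with $\phi(0)=0$ and

$$(1-a)\phi(v)>k\phi(v^-)+\Theta. \tag{B.1}$$

For each window $(u,v)$ there is a *job*. This is a machine that becomes available at time $u+1$ and is completed by $v-u-1\ge n+1$ operations. Every operation of a job, before or after completion, yields $-\rho$. The completing operation also yields a prize.

The job is *on time* if it is operated at all of $u+1,\cdots,v-1$. Its prize is set so that its present value is then $\phi(v)-\phi(u)$, plus $\bar f(h)$ if the window is the final window of the leaf $h$. All prizes are positive by (B.1).

At time $H$ a machine becomes available whose constant reward exceeds all other rewards. It is optimal to operate it from then on, so only the times before $H$ matter. Add $\rho$ to the reward at each of these times, which changes all values by one constant. The *payoff* of a schedule is now the present value of its prizes and of the rewards $X(s)+\rho$.

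Call a schedule *regular* if the $n+1$ jobs of some branch are on time and $X$ is operated at the $n$ marks between them. Its payoff is

$$\phi(H)+f(h_n)+\sum_{s=1}^nw(h_s)X(s)\ge\phi(H)-L. \tag{B.2}$$

We claim that every other schedule has payoff below $\phi(H)-L$, on every sample path.

*Case 1: The jobs of a branch are all on time, but one of its marks is not given to $X$.* Only $n$ times are left free by these jobs, so no other job is completed. The payoff is at most $\phi(H)+L-\rho\min w<\phi(H)-L$.

*Case 2: No final job is on time.* Then no final job is completed before $H$. By (B.1), the prizes total at most $k\phi(H^-)<\phi(H)-\Theta$.

*Case 3: A final job is on time, but some job of its branch is not.* Follow the branch backward from $H$ to the first job that is not on time, and let $v$ be the right end of its window. The later jobs of the branch yield at most $\phi(H)-\phi(v)+\max|\bar f|$. They occupy all but at most $n$ of the times between $v$ and $H$.

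Any other job whose window $(u',v')$ has $v'>v$ can be operated at most $(v-u')^++n$ times. Since marks are multiples of $n+2$, this is less than $v'-u'-1$, and the job is not completed. The job whose window ends at $v$ is late or unfinished, and yields at most $a\phi(v)$. Each remaining job yields at most $\phi(v^-)$. By (B.1), the prizes total less than $\phi(H)+\max|\bar f|-\Theta$.

In Cases 2 and 3, machine $X$ contributes at most $H(\bar r+\rho)$. The claim follows from the definition of $\Theta$.

Consequently any policy is improved if, at the first time it is about to leave the set of regular schedules, it completes a regular schedule instead. In a regular schedule, $h_s$ is chosen by starting the job whose window ends at $l(h_s)$. At that time $X$ has been operated $s-1$ times, so exactly $x(1),\cdots,x(s)$ have been seen. The policies with regular schedules are thus precisely the walks, and (B.2) gives (3.1). ■
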